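# Dividing the Edge Connectivity of a Directed Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is shown that the edges of every λ-edge-connected directed graph on n vertices can be divided between two spanning subgraphs of edge connectivity (1/2 − o(1))λ each, provided that λ/log n tends to infinity. More generally, for every fixed ε > 0, edge connectivity (1 + ε)(k₁ + ⋯ + k_t) + O(t log(nt)) suffices for a partition into spanning subgraphs of edge connectivities at least k₁, …, k_t. The factor 1 + ε is essentially optimal. The best factor known before was 3, with no additive term. The proof partitions the edges into trails that can be sampled independently, and it yields a randomized polynomial-time algorithm. In the same range of connectivity we obtain an asymptotically optimal packing of in-trees together with out-trees and improved packings of dijoins.

**Key Words.** Edge connectivity, Strongly connected graph, Feasible-flow problem, Random sampling, Splitting off, Arborescence, Dijoin.

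## 1. Introduction

Let $G=(V,E)$ be a directed graph with $n\ge 2$ vertices, possibly with parallel edges and loops. $G$ is *$k$-edge-connected* if at least $k$ edges leave every nonempty proper subset of $V$, and the largest such $k$ is the *edge connectivity* $\lambda$ of $G$. A *trail* is a directed walk, open or closed, that repeats no edge. An *out-tree* (*in-tree*) is a spanning tree whose edges are directed away from (toward) its root.

Edge connectivity measures how much flow a network can carry between unknown sources and sinks. Suppose that every edge has capacity $\Delta$. By the max-flow min-cut theorem, $G$ is $k$-edge-connected exactly if it admits a feasible flow for every choice of supplies and demands whose totals are equal and at most $k\Delta$. For $k=1$, Erlebach and Hagerup [8] compute such a flow in linear time, and Haeupler and Tarjan [10] later gave another linear-time algorithm. Both improve on a method of Goldberg and Rao [9], which collects the supplies along an in-tree and distributes them along an out-tree. That method loses a factor of 2 because the two trees may compete for the same edges.

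We study how much is lost when such competition is ruled out in advance. There are $t$ users, each edge is given to one of them, and the $i$th user must be able to route every request of size $k_i\Delta$. In other words, $E$ is to be partitioned into spanning subgraphs, of which the $i$th is $k_i$-edge-connected. A minimum cut shows that $\lambda\ge k_1+\dots+k_t$ is necessary.

If only connectivity from a root is required, this condition is also sufficient, by the branching theorem of Edmonds [7]. Connectivity in both directions is much harder to divide. Thomassen [16] conjectured that some constant edge connectivity guarantees an in-tree and an out-tree that are edge-disjoint, and Bang-Jensen and Yeo [4] conjectured the same for two strongly connected spanning subgraphs. Both conjectures were settled only recently: every $3k$-edge-connected directed graph has $k$ edge-disjoint strongly connected spanning subgraphs [2, Corollary 1.4]. Hence $\lambda\ge 3(k_1+\dots+k_t)$ suffices for our problem. To our knowledge, no smaller factor was known for general directed graphs. We show that, up to a logarithmic additive term, the necessary condition is asymptotically sufficient.

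**THEOREM 1.** *For every $\varepsilon\in(0,1]$ there is a constant $C=(2/\varepsilon)^{O(1/\varepsilon)}$ with the following property. Let $k_1,\dots,k_t$ be positive integers, and let $G=(V,E)$ be a directed graph with $n\ge2$ vertices and edge connectivity*

$$\lambda\ \ge\ (1+\varepsilon)(k_1+\dots+k_t)+Ct\ln(nt).$$

*Then $E$ has a partition into sets $E_1,\dots,E_t$ such that $(V,E_i)$ is $k_i$-edge-connected for every $i$. Such a partition can be computed in expected time polynomial in $|E|$.*

For example, let $\lambda=R\ln n$ with $R$ large. Taking $\varepsilon$ to be a suitable multiple of $\log\log R/\log R$ makes $C\le\sqrt R$, and $G$ splits into two parts of edge connectivity at least $(1/2-O(\log\log R/\log R))\lambda$. The theorem says nothing when $\lambda$ is small compared with $\log n$, and there it does not improve on [2]. We do not know whether the additive term can be made independent of $n$, or whether $C$ can be made polynomial in $1/\varepsilon$.

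For undirected graphs, the counterpart of Theorem 1 follows from Karger's sampling theorem [11]: it is enough to assign the edges independently at random. Edge sampling also works for directed graphs whose cuts have comparable sizes in the two directions [5]. In general, however, it fails badly. Join a vertex $r$ to a vertex $z$ by $k\ge2$ internally disjoint paths of $\lceil 2\log_2k\rceil$ edges each. Add $k$ parallel edges from $z$ to every other vertex and $k$ parallel edges from every inner vertex of the paths to $r$. The resulting graph is $k$-edge-connected and has only $O(k\log k)$ vertices. Yet if each edge is kept independently with probability $1/2$, then $z$ remains reachable from $r$ with probability at most $1/k$, since one of the $k$ paths must survive intact.

In this example, each of the paths should be kept or discarded as a whole. We derive Theorem 1 from the fact that every directed graph of sufficiently large edge connectivity has suitable units of this kind.

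**THEOREM 2.** *For every $\delta\in(0,1/2]$ there is a constant $A=(1/\delta)^{O(1/\delta)}$ with the following property. Let $G=(V,E)$ be a directed graph with $n\ge2$ vertices and edge connectivity $\lambda\ge A\ln(2n)$. Then $E$ can be partitioned into trails, in expected time polynomial in $|E|$, so that the following holds for every $p\in(0,1]$. If each trail is kept independently with probability $p$, the resulting spanning subgraph has edge connectivity at least $(1-\delta)p\lambda$ with probability at least $1-ne^{-p\lambda/A}$.*

The proof starts from Mader's reduction of a $\lambda$-edge-connected graph to a single vertex [12], [13]. The reduction strings the edges together into trails, but these may return to the same vertex too often to be sampled. The analysis in [8] rests on the fact that certain paths are simple. Making our trails simple could destroy much of the connectivity that they certify, so we shortcut them only occasionally and at random. A potential argument shows that this is enough.

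We note two consequences of Theorem 1. In both, $\varepsilon$ and $C$ are as in the theorem. By Edmonds' theorem [7], an $a$-edge-connected directed graph contains $a$ edge-disjoint out-trees with any prescribed roots, and likewise $a$ edge-disjoint in-trees. Applying this to the two parts of a partition with $t=2$ gives the following.

**COROLLARY 1.** *Let $a$ and $b$ be positive integers. If $\lambda\ge(1+\varepsilon)(a+b)+2C\ln(2n)$, then $G$ contains $a$ out-trees and $b$ in-trees with any prescribed roots, all pairwise edge-disjoint. In particular, if $\lambda\ge 2(1+\varepsilon)k+2C\ln(2n)$, then $G$ has $k$ edge-disjoint strongly connected spanning subgraphs.*

The coefficient of $a+b$ cannot be made smaller than 1. Indeed, the trees need $(a+b)(n-1)$ edges, while a directed cycle with every edge repeated $\lambda$ times has only $\lambda n$.

For the second consequence, a *dicut* is the set of edges leaving a nonempty proper subset of $V$ that no edge enters. A *$k$-dijoin* is a set of edges that contains at least $k$ edges of every dicut, and a *dijoin* is a 1-dijoin. Woodall's conjecture states that if $E$ is a $\tau$-dijoin, then it contains $\tau$ disjoint dijoins. A weaker conjecture of Király asks for two disjoint $\lfloor\tau/2\rfloor$-dijoins (see [6] for both).

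Cornuéjols, Liu, and Ravi [6] find $\lfloor\tau/6\rfloor$ disjoint dijoins. The result of [2], combined with the reduction used below, gives $\lfloor\tau/3\rfloor$. Abdi, Cornuéjols, and Zambelli [1] prove Király's conjecture when the underlying undirected graph is $\tau$-edge-connected. For $\tau/\log n\to\infty$ we obtain $(1/2-o(1))\tau$ disjoint dijoins and an asymptotic form of Király's conjecture. Both hold inside an arbitrary $\tau$-dijoin, which is the weighted version of the problem.

**COROLLARY 2.** *Let $F$ be a $\tau$-dijoin in a directed graph $G$ with $n\ge2$ vertices, and let $k,k_1,\dots,k_t$ be positive integers. If $\tau\ge(1+\varepsilon)(k_1+\dots+k_t)+Ct\ln(nt)$, then $F$ can be partitioned into sets $F_1,\dots,F_t$ such that each $F_i$ is a $k_i$-dijoin. If $\tau\ge2(1+\varepsilon)k+2C\ln(2n)$, then $F$ contains $k$ disjoint dijoins.*

PROOF. We use a reduction of Shepherd and Vetta [15]. Let $G'$ consist of the edges of $F$ together with $\tau$ reversed copies of every edge of $G$. Consider a nonempty proper subset $X$ of $V$. If an edge of $G$ enters $X$, then its $\tau$ reversed copies leave $X$. Otherwise $X$ defines a dicut, and the edges of $G'$ that leave $X$ are precisely the edges of $F$ in this dicut. Thus $G'$ is $\tau$-edge-connected, and the edges of $F$ in any $j$-edge-connected spanning subgraph of $G'$ form a $j$-dijoin of $G$. Now apply Theorem 1 and Corollary 1 to $G'$. □

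## 2. The Algorithm

This section proves Theorem 2 and then deduces Theorem 1. Let $G$, $\lambda$, and $\delta$ be as in Theorem 2, and put

$$\rho=\frac{\delta}{11},\qquad h=\left\lceil\frac1\rho\ln\frac1\rho\right\rceil,\qquad A=\frac{4^{h+1}}{\rho^2}.$$

Then $\rho\le1/22$, $(1-\rho)^h\le\rho$, and $A=(1/\delta)^{O(1/\delta)}$.

To *split off* a pair of edges $(x,v)$ and $(v,y)$ is to replace them by one edge $(x,y)$, which is a loop if $x=y$. We need two theorems of Mader on directed graphs with parallel edges. Proofs can also be found in [3].

**(M1)** [12] If a directed graph with at least two vertices is $\lambda$-edge-connected, but ceases to be so when any one edge is deleted, then it has a vertex with indegree and outdegree $\lambda$.

**(M2)** [13] Let $v$ be a vertex without loops whose indegree and outdegree are equal and positive. Suppose that there are $\lambda$ edge-disjoint paths from $x$ to $y$ for all distinct vertices $x,y\ne v$. Then some pair consisting of an edge entering $v$ and an edge leaving $v$ can be split off so that this remains true.

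These theorems allow us to reduce a working copy $H$ of $G$ to one vertex. First delete edges from $H$ for as long as it stays $\lambda$-edge-connected. In particular, this removes all loops. Then choose a vertex $v$ by (M1), split off $\lambda$ pairs at $v$ by (M2), and remove $v$, which is now isolated. The new graph is $\lambda$-edge-connected or a single vertex, so the procedure can be repeated.

We call the splitting off of one pair a *step at $v$*. All choices just described are made deterministically from $H$ alone. They take polynomial time, since candidates can be tested by maximum-flow computations. We name the vertices $1,\dots,n$ in the order of their removal, so that $n$ is the vertex that remains.

Alongside $H$, the algorithm maintains a partition of $E$ into trails of $G$. Each edge $(x,y)$ of $H$ owns an *active* trail from $x$ to $y$, and all other trails are *retired*. Initially every edge is its own active trail. When an edge is deleted from $H$, its trail is retired. A retired trail never changes.

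We regard a trail, even a closed one, as having a definite first and last position. The vertices at these positions are its *ends*. Every other position is a *visit* to the vertex found there, and that vertex is an *inner vertex* of the trail.

Consider a step that splits off $(x,v)$ and $(v,y)$, and let $P$ and $Q$ be the trails of these two edges. There are two ways to obtain a trail for the new edge $(x,y)$.

- A *join* gives it the concatenation $PQ$.
- A *shortcut* uses a visit on $P$ and a visit on $Q$ to the same vertex $w$. These divide the trails as $P=P_1P_2$ and $Q=Q_1Q_2$. The new edge receives $P_1Q_2$, and the trail $Q_1P_2$, which leads from $v$ through $w$ back to $v$, is retired.

A *left shortcut* uses the first visit on $P$ to an inner vertex of $Q$, together with any visit on $Q$ to that vertex. A *right shortcut* uses the last visit on $Q$ to an inner vertex of $P$, together with any visit on $P$ to that vertex. If $P$ and $Q$ have no common inner vertex, the algorithm joins them. Otherwise it makes a left shortcut with probability $\rho$, a right shortcut with probability $\rho$, and a join with probability $1-2\rho$, using fresh randomness. The complete algorithm is given in Figure 1.

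```
Algorithm TRAILS:

H ← G; make every edge its own active trail;
while H has at least two vertices do
    while H has an edge e such that H − e is λ-edge-connected do
        delete e from H and retire its trail
    od;
    choose a vertex v of indegree and outdegree λ;          { (M1) }
    for j ← 1 to λ do
        split off a pair (x,v), (v,y), with trails P, Q;    { (M2) }
        if P and Q have a common inner vertex then
            with probabilities ρ, ρ, 1 − 2ρ, respectively,
                make a left shortcut, a right shortcut, or a join
        else
            make a join
        fi
    od;
    remove v from H
od;
retire all remaining trails
```

**Fig. 1.** Algorithm for partitioning the edges into trails.

Throughout the execution, every inner vertex of a trail is smaller than both of its ends. To see this by induction, note that in a step at $v$ we have $x,y>v$, and all inner vertices of $P$ and $Q$ are smaller than $v$. The property therefore passes to $PQ$, $P_1Q_2$, and $Q_1P_2$.

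For $u<n$, a *$u$-excursion* of a trail is a contiguous subtrail whose ends are both larger than $u$ and whose largest inner vertex is $u$. Distinct $u$-excursions of a trail are edge-disjoint, because they are among the pieces obtained by breaking the trail at every vertex larger than $u$. Excursions certify connectivity in both directions at once.

**LEMMA 1.** *Suppose that a collection of edge-disjoint trails has at least $k$ $u$-excursions in total for every $u<n$. Then its edges form a $k$-edge-connected spanning subgraph of $G$.*

PROOF. Let $X$ be a nonempty set of vertices with $n\notin X$, and let $u=\max X$. Every $u$-excursion starts outside $X$, passes through $u$, and ends outside $X$. Hence at least $k$ edges of the collection enter $X$ and at least $k$ leave $X$. Every nonempty proper subset of $V$ is such a set or the complement of one. □

We will show that, for each $u<n$, the final trails are likely to have almost $\lambda$ $u$-excursions, even if no more than $2^h$ are counted on any one trail. Fix $u<n$ until the end of the proof of Lemma 6.

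A *collision* is a step in which $u$ is an inner vertex of both $P$ and $Q$. A step is *critical* if it is a step at $u$ or a collision. Whether a step is critical is known before its random choice is made. No trail visits $u$ before the steps at $u$, and collisions occur only at vertices larger than $u$. A join at $u$ creates one visit to $u$ and one $u$-excursion, namely all of $PQ$. A shortcut at $u$ creates neither.

**LEMMA 2.** *There are at most $2\lambda$ critical steps.*

PROOF. After the $\lambda$ steps at $u$, at most $\lambda$ active trails visit $u$. This number never increases afterwards. Each collision decreases it, since two such trails are replaced by a single active trail. □

**LEMMA 3.** *If shortcuts are made in exactly $s$ critical steps, then the final trails have at least $\lambda-2s$ $u$-excursions in total.*

PROOF. We count the $u$-excursions on all trails, active or retired. Each of the $\lambda$ steps at $u$ creates one unless it is a shortcut. Later joins and retirements do not affect the count. It therefore suffices to show that a shortcut at a vertex $v>u$ decreases the count by at most 2, and does not decrease it unless the step is a collision.

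For a trail $W$, consider its sequence of vertices, ends included, and the maximal blocks of consecutive entries that are at most $u$. Let $g(W)$ be the number of such blocks that contain $u$. If both ends of $W$ exceed $u$, then $g(W)$ is the number of $u$-excursions of $W$. This applies to $P$, $Q$, $P_1Q_2$, and $Q_1P_2$.

When two trails are concatenated, only the blocks at the junction can merge. Hence

$$g(W)+g(W')-1\ \le\ g(WW')\ \le\ g(W)+g(W'),$$

with equality on the right unless $u$ occurs in both $W$ and $W'$. It follows that

$$g(P_1Q_2)+g(Q_1P_2)\ \ge\ g(P_1)+g(P_2)+g(Q_1)+g(Q_2)-2\ \ge\ g(P)+g(Q)-2.$$

If the step is not a collision, then $u$ is absent from $P$ or from $Q$, and the term $-2$ can be omitted. □

To see how the excursions are spread over the trails, we follow the individual visits to $u$. In a step at a vertex larger than $u$, the visits to $u$ on $P$ and $Q$ correspond one-to-one to those on the trails produced. The correspondence is evident except for the two visits used by a shortcut, which must be matched with the junctions of $P_1Q_2$ and $Q_1P_2$. In a left shortcut, we let the visit on $P$ pass to the retired trail and the visit on $Q$ to the active trail. In a right shortcut we do the opposite.

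A visit to $u$ on $P$ or $Q$ *survives* a collision if it passes to the new active trail. In a collision, $u$ is an inner vertex of $Q$, so no visit to $u$ on $P$ precedes the visit used by a left shortcut. A left shortcut therefore retires every visit to $u$ on $P$. Symmetrically, a right shortcut retires every visit to $u$ on $Q$. Thus, whatever happened earlier,

$$\text{each visit to }u\text{ that takes part in a collision survives it with probability at most }1-\rho.\tag{1}$$

The *age* of a visit to $u$ is the number of collisions that it has survived. The visit is *young* if its age is less than $h$, and *old* otherwise.

**LEMMA 4.** *At all times, an active trail has at most $2^{h-1}$ young visits to $u$, and a retired trail has at most $2^h$.*

PROOF. We claim that on every active trail, the sum of $2^{-\mathrm{age}}$ over the visits to $u$ is at most 1. A trail produced by a step at $u$ has at most one visit to $u$, so the claim holds for it. In a later step that is not a collision, the new active trail inherits visits to $u$ from only one of $P$ and $Q$, and their ages do not change. In a collision it inherits from both, but all inherited ages increase by 1, so the sum is at most $(1+1)/2$. This proves the claim.

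Each young visit contributes at least $2^{-(h-1)}$ to the sum, which gives the bound for active trails. A retired trail receives its visits from at most two active trails, and their ages never change again. □

We now define a potential. An old visit to $u$ has *weight* 1, whether it lies on an active or a retired trail. A young visit of age $j$ has weight $(1-\rho)^{h-j}$ if it lies on an active trail, and weight 0 if it lies on a retired trail. Let $\Phi$ be the total weight of the visits to $u$, plus twice the number of shortcuts made so far in critical steps. Initially $\Phi=0$.

**LEMMA 5.** *With probability at least $1-e^{-\lambda/A}$, the final value of $\Phi$ is at most $10\rho\lambda$.*

PROOF. Outside the critical steps, no visit to $u$ is created and no age changes, so $\Phi$ cannot increase. For $i=1,\dots,2\lambda$, let $X_i$ be the change in $\Phi$ during the $i$th critical step, with $X_i=0$ if there is no such step. By Lemma 2, the final value of $\Phi$ is at most $\sum_iX_i$. Let $\mu_i$ be the expectation of $X_i$ conditioned on the execution up to the random choice of the $i$th critical step, or on the whole execution if that step does not exist.

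The first $\lambda$ critical steps are the steps at $u$. In each of them, a shortcut occurs with probability at most $2\rho$ and adds 2 to $\Phi$, while a join adds $(1-\rho)^h\le\rho$. Thus $\mu_i\le5\rho$ for $i\le\lambda$.

The remaining critical steps are collisions. In a collision, the weights of old visits do not change. The weight of a young visit on $P$ or $Q$ is divided by $1-\rho$ if the visit survives. This is true also if the visit thereby becomes old. If it does not survive, its weight drops to 0. By (1), the expected total weight does not increase. The shortcut term adds $4\rho$ in expectation, so $\mu_i\le4\rho$ for $i>\lambda$. Altogether, $\sum_i\mu_i\le9\rho\lambda$ in every execution.

By Lemma 4, at most $2^h$ young visits to $u$ take part in a collision, and each has a weight in $[0,1]$ afterwards. Conditioned as above, $X_i$ therefore lies in an interval of length $2^h+2\le2^{h+1}$. The same is clearly true for the steps at $u$.

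The Azuma–Hoeffding inequality [14] states that a sum of $N$ martingale differences, each confined to an interval of length $\ell$ when the past is given, exceeds $d>0$ with probability at most $\exp(-2d^2/(N\ell^2))$. Consequently,

$$\Pr\Big[\sum_{i}(X_i-\mu_i)>\rho\lambda\Big]\ \le\ \exp\Big(-\frac{2\rho^2\lambda^2}{2\lambda\cdot4^{h+1}}\Big)\ =\ e^{-\lambda/A}.$$

Outside this event, $\sum_iX_i\le10\rho\lambda$. □

For a trail $W$ of the final partition, let $c_u(W)$ be the smaller of $2^h$ and the number of $u$-excursions of $W$.

**LEMMA 6.** *With probability at least $1-e^{-\lambda/A}$,*

$$\sum_W c_u(W)\ \ge\ (1-10\rho)\lambda.\tag{2}$$

PROOF. At the end all trails are retired, so $\Phi=q+2s$, where $q$ is the number of old visits to $u$ and $s$ is as in Lemma 3. Every $u$-excursion contains a visit to $u$, and no visit belongs to two of them. By Lemma 3, at least $\lambda-2s-q=\lambda-\Phi$ of the $u$-excursions therefore contain a young visit. By Lemma 4, at most $2^h$ of these lie on any one trail. Hence $\sum_Wc_u(W)\ge\lambda-\Phi$, and Lemma 5 applies. □

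Since $\lambda\ge A\ln(2n)$, one run of TRAILS satisfies (2) for all $u<n$ simultaneously with probability at least $1/2$. This condition can be checked in polynomial time, and we repeat the algorithm until it holds. Fix the resulting partition.

Now keep each trail independently with probability $p$. For $u<n$, let $Y_u$ be the sum of $c_u(W)$ over the trails kept. Then $Y_u$ is a sum of independent random variables with values in $[0,2^h]$, and its mean $m_u$ is at least $(1-10\rho)p\lambda\ge p\lambda/2$. The Chernoff bound for the lower tail [14] gives

$$\Pr\big[Y_u<(1-\rho)m_u\big]\ \le\ \exp\Big(-\frac{\rho^2m_u}{2\cdot2^h}\Big)\ \le\ \exp\Big(-\frac{\rho^2p\lambda}{2^{h+2}}\Big)\ \le\ e^{-p\lambda/A}.$$

Moreover, $(1-\rho)m_u\ge(1-11\rho)p\lambda=(1-\delta)p\lambda$. With probability at least $1-ne^{-p\lambda/A}$, the trails kept therefore have at least $(1-\delta)p\lambda$ $u$-excursions for every $u<n$. By Lemma 1, Theorem 2 follows.

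To obtain Theorem 1, take $\delta=\varepsilon/2$ and $C=2A$, and put

$$p_i=\frac{(1+\varepsilon)k_i+C\ln(nt)}{\lambda}\qquad(i=1,\dots,t).$$

By assumption, $\sum_ip_i\le1$. Since $nt\ge2$, we have $\lambda\ge p_i\lambda\ge A\ln(2nt)$, so Theorem 2 applies. Assign each of its trails independently to $E_i$ with probability $p_i$, for $i=1,\dots,t$, and to no set with the remaining probability.

For each $i$, the set $E_i$ is distributed as the sample of Theorem 2 with $p=p_i$. Because $(1-\varepsilon/2)(1+\varepsilon)\ge1$, we have $(1-\delta)p_i\lambda\ge k_i$. The graph $(V,E_i)$ thus fails to be $k_i$-edge-connected with probability at most $ne^{-p_i\lambda/A}\le1/(2t)$. All $t$ graphs have the required connectivity with probability at least $1/2$. We test this by maximum-flow computations, repeat the assignment if necessary, and finally add the unassigned edges to $E_1$. This proves Theorem 1.

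We close with an example of a single step, writing trails as sequences of vertices. Let $v=6$, $P=(7,1,3,2,6)$, and $Q=(6,3,1,4,2,8)$. For $u=3$ the step is a collision, and there are two 3-excursions, namely $P$ itself and $(6,3,1,4)$. The three possible outcomes are as follows.

| Outcome | New active trail | Retired trail | 3-excursions (active, retired) |
|---|---|---|---|
| Join | $(7,1,3,2,6,3,1,4,2,8)$ | none | 2, 0 |
| Left shortcut | $(7,1,4,2,8)$ | $(6,3,1,3,2,6)$ | 0, 1 |
| Right shortcut | $(7,1,3,2,8)$ | $(6,3,1,4,2,6)$ | 1, 1 |

The join keeps both excursions but ties them to the same trail, and both visits to 3 grow older. The right shortcut places the excursions on different trails. The left shortcut retires both visits and merges the two excursions into one, which is the kind of loss bounded in Lemma 3. In every case the new active trail leads from 7 to 8, so the reduction of $H$ continues unchanged.
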